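\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Improvement Paths in Congestion Games Have Linear Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much switching can occur in a congestion game when players move to cheaper actions in an arbitrary order. For $m$ resources with non-decreasing polynomial congestion functions of degree at most $d$, we show that every sequence of improving moves by $n$ players has length at most $C(m,d)\,n$. The constant depends neither on the coefficients nor on the action sets. Counting load vectors gives only $(n+1)^m$. In the non-atomic game, we show that the total mass which switches along any improvement path is at most $C(m,d)$ times the mass of the population. This is a non-atomic form of Rosenthal's finite improvement property. Both results hold more generally under a piecewise doubling condition, which every non-decreasing analytic congestion function satisfies. As a consequence, when a continuum of players run no-regret algorithms such as Hedge with unrelated learning rates, whose average is eventually small, almost every player's strategy has finite total variation, and play converges to a single Nash equilibrium.
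\end{abstract}

\section{Introduction}

In a congestion game, each player selects a bundle of resources and pays, for each of them, a cost which grows with its load. The standard example is the choice of a route in a road or data network. Rosenthal~\cite{rosenthal} showed that a player who moves to a cheaper bundle lowers a potential function. With finitely many players, every sequence of such moves therefore ends, and it can only end at a Nash equilibrium. This finite improvement property~\cite{monderer} is the basic reason to expect uncoordinated players to find an equilibrium.

The potential says little about how long this takes. With $n$ players and $m$ resources no load vector can be repeated, so there are at most $(n+1)^m$ moves. The range of the potential gives another bound, which depends on the numerical values of the costs. Ieong et al.~\cite{ieong} prove a bound quadratic in $n$ when all bundles are singletons, and Ackermann et al.~\cite{ackermann} extend it to best responses in matroid games. In general, improvement sequences can be exponentially long when $n$ and $m$ grow together, even for affine costs~\cite{fabrikant,ackermann}. This leaves open the situation typical of traffic, in which a large population uses a given network.

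In the limit of a continuum of players, the potential does not even show that play settles down. It can decrease forever by summable amounts while an infinite amount of mass changes bundles. Sandholm~\cite{sandholm} proves convergence to the set of rest points for a large class of dynamics. Blum et al.~\cite{blum} show that no-regret play is near equilibrium on most days. Krichene, Drigh\`es and Bayen~\cite{kdb} obtain convergence of the actual sequence of play to the set of equilibria for approximate replicator algorithms, including Hedge, when all players use the same learning rates. They conclude by asking whether the players may use different rates. Population-specific rates with polynomial decay are treated in~\cite{hetero}. The set of equilibria is usually a polytope of positive dimension, so these results allow play to drift indefinitely. Convergence to a single point is known for particular dynamics, such as the replicator equation~\cite{mertikopoulos}.

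We will show that one estimate answers both questions: \emph{the length of an improvement path is at most a constant times the distance between its initial and final load vectors}. The constant depends only on the number of resources and on a regularity parameter of the congestion functions. For polynomials, this parameter depends only on the degree. Thus the average player switches a bounded number of times, whatever the size of the population, the coefficients, and the order of moves.

The closest earlier results that we know of concern linear dynamics. G\"unt\"urk and Thao~\cite{gunturk} prove that relaxed projections onto subspaces, applied in any order, produce trajectories of finite length, with a constant which depends on the angles between the subspaces. Hendrickx and Tsitsiklis~\cite{hendrickx} prove a related result for consensus systems. Our potentials need not be quadratic, and their curvatures may differ by arbitrary factors from one resource to another and from one scale to another. Convexity alone is not enough: Bolte and Pauwels~\cite{bolte} construct a smooth convex function on which coordinate descent fails to converge. The proof uses the fact that Rosenthal's potential is a sum over resources. It borrows the induction on subspaces used for products of projections~\cite{meshulam,gunturk}, the decomposition of a vector into orders of magnitude~\cite{frank}, the sign argument behind proximity theorems in separable optimization~\cite{hochbaum}, and the mean width argument of Manselli and Pucci~\cite{manselli}.

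We define the model in Section~\ref{sec:model} and collect some tools in Section~\ref{sec:tools}. In Section~\ref{sec:quiet} we study lattice walks along which the potential is nearly constant. In Section~\ref{sec:cone} we prove the main structural result: the net displacement of a descending walk is a positive combination of \emph{bounded} integer vectors which are descent directions \emph{at its starting point}. The bounds on improvement paths follow in Section~\ref{sec:length}, and the convergence of learning in Section~\ref{sec:learning}.

\section{The congestion game model}
\label{sec:model}

Let $\Rcal=\{1,\dots,m\}$ be the set of resources. Each player $i$ chooses a bundle from a collection $\Pcal_i$ of subsets of $\Rcal$. In the \emph{atomic} game there are $n$ players, and the load $\phi_r$ is the number of players whose bundle contains $r$. In the \emph{non-atomic} game the players form a measure space of finite total mass $n$, and $\phi_r$ is the mass of such players. A population is a set of players with the same action set. Resource $r$ has a non-decreasing congestion function $c_r\colon[0,n]\to\Rbb$, and the loss of a bundle $p$ is $\ell_p=\sum_{r\in p}c_r(\phi_r)$. We write $\one_p$ for the indicator vector of $p$, and $|\cdot|$ for the Euclidean norm.

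\subsection{Improvement paths}

In the atomic game, an \emph{improving move} is a change of bundle by one player which strictly lowers her loss. The non-atomic counterpart is the following.

\begin{definition}[Improvement path]
An improvement path is given by locally integrable switching rates $f_{pq}(t)\ge0$, for bundles $p,q$ and $t\ge0$, such that the loads satisfy
\[
\phi(t)=\phi(0)+\int_0^t\sum_{p,q}f_{pq}(s)(\one_q-\one_p)\,ds,
\]
and $f_{pq}(t)>0$ only if $\ell_q<\ell_p$ at time $t$.
\end{definition}

Nothing is assumed about who moves or how fast. Solutions of the replicator and Smith dynamics are examples, and so are mixtures of them with player-specific, time-varying speeds.

\subsection{Regular congestion functions}

\begin{definition}[Regularity]
A non-decreasing function $c\colon\Rbb\to\Rbb$ is $\Lambda$-doubling if
\[
c(s+2h)-c(s-2h)\le\Lambda\,\big(c(s+h)-c(s-h)\big)\qquad\text{for all } s\in\Rbb,\ h>0.
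\]
A non-decreasing function on an interval is $\Lambda$-regular if the interval is the union of at most $\Lambda$ subintervals, on each of which the function coincides with a $\Lambda$-doubling function.
\end{definition}

Constant functions are doubling. Both notions are invariant under translating and rescaling the argument or the value, so they place no bound on slopes.

\begin{proposition}
\label{prop:regular}
A polynomial of degree at most $d$ which is non-decreasing on an interval is $\Lambda$-regular there, with $\Lambda$ depending only on $d$. A non-decreasing analytic function on a compact interval is $\Lambda$-regular for some $\Lambda$.
\end{proposition}

\begin{proof}
All norms on the polynomials of degree less than $d$ are equivalent, so $\int_{-2}^2|P|\le\Lambda\int_{-1}^1|P|$ for all of them. By an affine change of variable, any primitive of $|P|$ is $\Lambda$-doubling. Taking $P=c'$ gives the first claim. If $c$ is analytic and not constant, then near any point $s_0$ its derivative lies between two positive multiples of $|s-s_0|^j$, for some $j$. Extending the derivative by $|s-s_0|^j$ gives a doubling function, and finitely many such neighborhoods cover the interval.
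\end{proof}

\subsection{The Rosenthal potential and lattice walks}

Given non-decreasing functions $c_1,\dots,c_m$ on $\Rbb$, define on $\Zbb^m$
\[
W(x)=\sum_rW_r(x_r),\quad\text{where } W_r(j)-W_r(j-1)=c_r(j),\qquad g(x)=\big(c_r(x_r)\big)_r.
\]
By monotonicity,
\begin{equation}
\label{eq:subgradient}
B_r(x,y):=W_r(y_r)-W_r(x_r)-c_r(x_r)(y_r-x_r)\ge0.
\end{equation}
A \emph{$K$-walk} is a sequence $x_0,\dots,x_T\in\Zbb^m$ in which each step changes each coordinate by at most $K$. Its \emph{increments} are $\sigma_t=W(x_{t+1})-W(x_t)$. A coordinate $r$ is \emph{flat} if $c_r$ is constant, and \emph{curved} otherwise. We denote by $L$ the subspace on which the curved coordinates vanish.

We will often append to a walk a \emph{counter of price $p$} for some set of steps. This is a new flat coordinate with constant cost $p$, which increases by one at each step of the set. It adds $p$ to the increments of these steps, and its displacement is their number.

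\section{Orders of magnitude}
\label{sec:tools}

Throughout Sections~\ref{sec:tools} to~\ref{sec:cone}, all the functions $c_r$ are $\Lambda$-doubling.

\subsection{Results from non-standard analysis}

The proof compares many quantities of unrelated sizes, and it is convenient to carry it out in an ultrapower of $\Rbb$; see~\cite{goldblatt}. The numbers $m,K,\Lambda$ are standard. The functions $c_r$, the walk, and all other numbers are internal, that is, they are represented by sequences of ordinary objects. Standard sets and linear maps are identified with their extensions.

We write $A=O(B)$ if $|A|\le CB$ for a standard $C$, and $A=o(B)$, or $A\ll B$, if $|A|\le B/C$ for every standard $C>0$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. Two positive numbers satisfy exactly one of $A\ll B$, $A\asymp B$ and $A\gg B$. A number is \emph{limited} if it is $O(1)$. Besides the transfer principle, we use three facts.

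\begin{enumerate}[1.]
\item \emph{Uniformity.} An internal family of numbers indexed by the steps or the sub-walks of a walk has a largest member. So if an internal estimate holds for each index with some standard constant, then one standard constant serves for all indices, and the estimates can be summed.
\item \emph{Underspill.} An internal property which holds for all unlimited positive integers holds for some standard positive integer.
\item \emph{Hoffman's bound}~\cite{hoffman}. If $P,Q$ are standard polyhedral cones, for instance subspaces, then $\dist(u,P\cap Q)=O(\dist(u,P)+\dist(u,Q))$.
\end{enumerate}

\subsection{Levels and descent cones}

A \emph{direction} is a standard vector $d\in\Zbb^m$, and its \emph{slope} at $x$ is $\langle g(x),d\rangle$. A direction in $L$ has the same slope at every point. For $\alpha>0$, let
\[
U(x,\alpha)=\operatorname{span}\{\text{directions of slope }O(\alpha)\},\qquad
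U^\circ(x,\alpha)=\operatorname{span}\{\text{directions of slope }o(\alpha)\}.
\]
These are standard rational subspaces, and all their directions have slope $O(\alpha)$ and $o(\alpha)$ respectively. We call $\alpha$ a \emph{level} at $x$ if the two subspaces differ. Since the subspaces are nested as $\alpha$ varies, there are at most $m$ levels at $x$ up to $\asymp$. Let $\hat g_{x,\alpha}$ be the standard linear functional which is the standard part of $g(x)/\alpha$ on $U(x,\alpha)$, and zero on the orthogonal complement. It vanishes on $U^\circ(x,\alpha)$.

Let $\Ccal(x,\mu)$ be the set of non-negative combinations $\sum a_dd$ of a standard finite set of directions whose slopes at $x$ are at most $C\mu$, for a standard $C$. The weights $a_d$ need not be limited. We record two properties of this set.

\begin{lemma}
\label{lem:cones}
Let $D$ be a standard finite set of directions whose slopes at $x$ are at most $O(\mu)$, and let $u=\sum_{d\in D}a_dd$ with $a_d\ge0$.
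\begin{enumerate}[(a)]
\item If $V$ is a standard rational subspace, then $u=v+O(\dist(u,V))$, where $v$ is a non-negative combination of finitely many directions in $V$ of slope at most $O(\mu)$.
\item If $\mu=O(\alpha)$, there is a standard linear functional $\zeta$, independent of the weights, which vanishes on $U(x,\alpha)$ and is at most $-1$ on $D\setminus U(x,\alpha)$. Hence the total weight $A$ of these directions satisfies $A\asymp-\zeta(u)\asymp\dist(u,U(x,\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Hoffman's bound to $V$ and the cone generated by $D$. Their intersection is generated by finitely many directions, each a standard non-negative combination of $D$.

For (b), subtract from $g(x)$ its projection on $U(x,\alpha)$, which is $O(\alpha)$. The result vanishes on $U(x,\alpha)$ and is negative on $D\setminus U(x,\alpha)$. These conditions form a standard finite linear system, so by transfer it has a standard solution, which we rescale. Then $A\le-\zeta(u)=O(\dist(u,U(x,\alpha)))=O(A)$.
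\end{proof}

Membership in $\Ccal(x,\mu)$ can be tested one level at a time. We say that $u$ is \emph{admissible at $(x,\alpha)$} if, for some standard $C>0$,
\begin{equation}
\label{eq:admissible}
\hat g_{x,\alpha}(u)+C^{-1}\dist\big(u,U^\circ(x,\alpha)\big)\le C\dist\big(u,U(x,\alpha)\big).
\end{equation}
This is automatic when $\alpha$ is not a level.

\begin{lemma}
\label{lem:criterion}
A vector $u$ lies in $\Ccal(x,\mu)$ if and only if it is admissible at $(x,\alpha)$ for all $\alpha\gg\mu$.
\end{lemma}

\begin{proof}
Let $u\in\Ccal(x,\mu)$ and $\alpha\gg\mu$, and drop $x,\alpha$ from the notation. Let $A$ be the total weight of the generators outside $U$, and $A'$ that of the generators in $U\setminus U^\circ$. On the latter, $\hat g$ takes standard negative values. So $\hat g(u)\le-cA'+O(A)$ for a standard $c>0$, while $\dist(u,U^\circ)=O(A+A')$. Lemma~\ref{lem:cones}(b) gives~\eqref{eq:admissible}.

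Conversely, let $\alpha_1\gg\dots\gg\alpha_j$ be the levels which are $\gg\mu$. Put $U_i=U(x,\alpha_i)$ and $U_{j+1}=U(x,\mu)$, so that $U_1$ is the whole space and $U_{i+1}=U^\circ(x,\alpha_i)$. Let $P_i$ be the set of finite non-negative combinations of directions outside $U_i$ with negative slope. We show by induction that $u\in P_i+U_i$. This is trivial for $i=1$, and for $i=j+1$ it gives $u\in\Ccal(x,\mu)$.

Write $u=p+v$, where $v\in U_i$ and $p=\sum a_dd\in P_i$ has total weight $A$. Let $w$ be the component of $v$ orthogonal to $U_{i+1}$. Admissibility gives $\hat g_{x,\alpha_i}(w)+C^{-1}|w|\le O(A)$. If $w=0$ we are done. If $0<|w|=O(A)$, then $w/A$ is a convex combination of finitely many directions $e\in U_i$. Every $d+e$ lies outside $U_i$ and has negative slope, so $p+w=\sum a_d(d+w/A)\in P_i\subset P_{i+1}$. Otherwise $\hat g_{x,\alpha_i}$ is negative at the standard part of $w/|w|$. That point is interior, relative to $U_i$, to a cone generated by finitely many directions of $U_i$ on which $\hat g_{x,\alpha_i}$ is negative. Hence $w\in P_{i+1}$.
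\end{proof}

\subsection{Windows}

For a curved coordinate $r$, let
\[
\omega_r(x,h)=c_r(x_r+h)-c_r(x_r-h),\qquad\omega(x,h)=\min_{r\text{ curved}}\omega_r(x,h).
\]
These are positive for $h>0$. By the doubling condition, the increase of $c_r$ on $[x_r+h,x_r+3h]$ is at least $\Lambda^{-2}\omega_r(x,h)$. Hence $\omega_r(x,3h)/\omega_r(x,h)$ lies between $1+\Lambda^{-2}$ and $\Lambda^2$. It follows that, whenever $y_r-x_r=O(h)$, we have $\omega_r(y,h')\asymp\omega_r(x,h)$ for $h'\asymp h$, and
\begin{equation}
\label{eq:power}
\epsilon^b\ll\frac{\omega_r(y,\epsilon h)}{\omega_r(x,h)}\ll\epsilon^a\qquad\text{for all infinitesimal }\epsilon>0,
\end{equation}
where $0<a<b$ are standard and depend only on $\Lambda$.

A \emph{window} $J$ is a sub-walk of consecutive steps. We write $x_J$ for its first point and $u_J$ for its displacement. Its \emph{width} $\delta(J)$ is the largest range of a curved coordinate on $J$, or $0$ if all coordinates are flat. We set
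\[
\omega(J)=\omega(x_J,\delta(J)),\qquad N_J(\nu)=\#\{t\in J:|\sigma_t|>\nu\}.
\]
We will argue by induction on the number of curved coordinates, using the following operation. To \emph{freeze} $J$, we take a coordinate $r$ which attains the minimum in $\omega(J)$ and replace $c_r$ by its value at $x_J$. This leaves $g(x_J)$ unchanged and alters each increment in $J$ by at most $K\omega(J)$.

A window is \emph{$\nu$-wide} if $\delta(J)$ is unlimited and $\omega(J)\gg\nu$. Otherwise it is \emph{$\nu$-narrow}. We also need an internal version: $J$ is \emph{$(M,\nu)$-wide} if $\delta(J)\ge M$ and $\omega(J)\ge M\nu$. For unlimited $M$, such a window is $\nu$-wide. For standard $M$, a window is $\nu$-narrow if it is not $(M,\nu)$-wide, or ceases to be so when its first or last step is deleted.

\begin{lemma}
\label{lem:sign}
Let $V$ be a standard rational subspace. Suppose that $\dist(y'-y,V)=o(h)$ and that $|y'_r-y_r|\asymp h$ for some curved $r$. Then there is a direction $d\in V$ such that $\langle g(y')-g(y),d\rangle$ is not $o(\omega(y,h))$.
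\end{lemma}

\begin{proof}
Let $Q$ be a closed orthant containing $y'-y$. By Hoffman's bound, $y'-y$ is within $o(h)$ of $V\cap Q$, so this cone contains a direction $d$ with $d_r\neq0$. By monotonicity, every term of $\langle g(y')-g(y),d\rangle$ is non-negative. The $r$-th term is at least $|c_r(y'_r)-c_r(y_r)|\asymp\omega_r(y,h)$.
\end{proof}

\begin{lemma}
\label{lem:limited}
Let $J$ have limited width. Then $\dist(u_J,U(x_J,\nu))=O(N_J(\nu)+1)$ for all $\nu>0$. If all increments are at most $\lambda>0$, then $u_J\in\Ccal(x_J,\lambda)$.
\end{lemma}

\begin{proof}
The vector of curved coordinates takes a standard finite number of values. By erasing loops, we split the steps into simple cycles of this vector and one simple path from its first value to its last. Each has a bounded number of steps. An increment depends only on the step and on the curved coordinates. So the displacement of a cycle is a direction in $L$ whose slope is the sum of its increments. By~\eqref{eq:subgradient}, the displacement of the path has slope at $x_J$ at most the sum of its increments. This gives the second claim. For the first, all but at most $N_J(\nu)$ of the cycles have their displacement in $U(x_J,\nu)$.
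\end{proof}

\section{Walks with small increments}
\label{sec:quiet}

We first show that a walk cannot follow a curved level set of $W$. Apart from an error proportional to the number of large increments, it can only move in directions of small slope. The walk is not assumed to descend in this section.

\begin{proposition}
\label{prop:quiet}
Let $J$ be a $K$-walk, let $\nu>0$, and let $N=N_J(\nu)$.
\begin{enumerate}[(a)]
\item $\dist(u_J,U(x_J,\nu))=O(N+1)$.
\item If $r$ is curved and $\omega_r(x_J,h)\gg\nu$, then the range of coordinate $r$ on $J$ is $O(N+1+h)$.
\item If $J$ is $\nu$-wide, then $\delta(J)=O(N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on the number of curved coordinates. Walks of limited width, which include the base case, are covered by Lemma~\ref{lem:limited}.

First, we prove (a) and (b) for $\nu$-narrow walks. We may assume $\omega(J)=O(\nu)$. Freeze $J$ and apply the induction hypothesis with the threshold $\nu+K\omega(J)\asymp\nu$. This gives everything except (b) for the frozen coordinate. For that coordinate, $\omega_r(x_J,\delta(J))\ll\omega_r(x_J,h)$, so $\delta(J)\le h$.

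Next, we prove (c). Suppose that $\delta(J)\gg N+1$. Consider the pairs $(I,V)$ in which $I\subset J$ is a $\nu$-wide window with $\delta(I)\gg N+1$, and $V$ is a standard rational subspace such that the difference of any two points of $I$ is within $O(N+1)$ of $V$. The walk $J$ and the whole space form such a pair. Choose a pair with $\dim V$ minimal.

Apply Lemma~\ref{lem:sign} to two points which realize $\delta(I)$. It gives a direction $d\in V$ whose slope at one of them, say $y$, is not $o(\omega(I))$. Choose an infinitesimal $\epsilon$ with $\epsilon\delta(I)\gg N+1$ and $\epsilon^b\omega(I)\gg\nu$. Adding one step at a time, we find a window $I'\subset I$ which contains $y$ and has width $\asymp\epsilon\delta(I)$. By~\eqref{eq:power}, the number $\nu'=\omega(y,\delta(I'))$ satisfies $\nu\ll\nu'\ll\omega(I)$.

The walks which start at $y$ and follow $I'$ forwards or backwards are $\nu'$-narrow. By the first step, their displacements are within $O(N+1)$ of $U(y,\nu')$. By Hoffman's bound, $(I',V\cap U(y,\nu'))$ is then one of our pairs. Since $d\notin U(y,\nu')$, this contradicts minimality. So $\delta(J)=O(N+1)$, and (c) follows because $\delta(J)$ is unlimited.

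Finally, we prove (a) and (b) in general. By (c) and underspill, there is a standard $M$ such that every $(M,\nu)$-wide window $I\subset J$ has $\delta(I)\le MN_I(\nu)$. In particular $N_I(\nu)\ge1$. Starting from the end of $J$, repeatedly cut off the shortest final window which is $(M,\nu)$-wide, as long as there is one. The pieces cut off are $\nu$-narrow, and so is the remaining initial window $J_0$. For each piece $I$ cut off, $u_I$ is within $O(N_I(\nu))$ of both $U(x_I,\nu)$ and $L$, and hence of
\[
U(x_I,\nu)\cap L=U(x_J,\nu)\cap L.
\]
Moreover the widths of these pieces sum to at most $MN$. Summing over the pieces and applying (a) and (b) to $J_0$ completes the proof.
\end{proof}

\section{Descending walks}
\label{sec:cone}

We now turn to walks along which the potential decreases, up to a tolerance $\lambda$. The tolerance is needed for the induction, because freezing perturbs the increments.

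\begin{theorem}
\label{thm:cone}
For all $m,K,\Lambda$ there is a constant $C$ with the following property. Let $c_1,\dots,c_m$ be $\Lambda$-doubling, let $\lambda>0$, and let $x_0,\dots,x_T$ be a $K$-walk whose increments are at most $\lambda$. Then $x_T-x_0$ is a non-negative combination of vectors $d\in\Zbb^m$ with $|d|\le C$ and $\langle g(x_0),d\rangle\le C\lambda$.
\end{theorem}

This is a statement about ordinary walks. It is equivalent to the statement that every internal walk $J$ with increments at most $\lambda$ satisfies $u_J\in\Ccal(x_J,\lambda)$. One implication is transfer. For the other, a sequence of counterexamples for $C=1,2,\dots$ defines an internal walk which violates the conclusion for every standard $C$.

We use induction on the number $k$ of curved coordinates, for all $m$ and $K$ at once. The case $k=0$ is contained in Lemma~\ref{lem:limited}. For the rest of this section we assume the theorem for $k-1$, and all walks have $k$ curved coordinates and increments at most $\lambda$.

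\subsection{Consequences of the induction hypothesis}

Freezing a window gives
\begin{equation}
\label{eq:frozen}
u_J\in\Ccal\big(x_J,\lambda+\omega(J)\big).
\end{equation}
This controls the levels above $\omega(J)$. It also bounds the number of large increments.

\begin{lemma}
\label{lem:count}
If $J$ is $\lambda$-wide, there is a standard $M$ such that $N_J(M\omega(J))\le M\dist(u_J,U(x_J,\omega(J)))$.
\end{lemma}

\begin{proof}
Write $\omega=\omega(J)$ and $U=U(x_J,\omega)$. By underspill, it suffices to treat unlimited $M$. Choose $p$ with $\omega\ll p\le M\omega$ such that every level $\gg\omega$ at $x_J$ is also $\gg p$. Append a counter of price $p$ for the steps with $\sigma_t<-p$. The increments remain at most $\lambda$, so by~\eqref{eq:frozen} and Lemma~\ref{lem:criterion} the new displacement $(u_J,N_J(p))$ is admissible at level $p$. At this level the subspace is $U\times\Rbb$ and the functional $\hat g$ is the last coordinate. Hence $N_J(M\omega)\le N_J(p)=O(\dist(u_J,U))$.
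\end{proof}

\subsection{An energy estimate}

We next examine the level $\omega(J)$ itself. Fix a $\lambda$-wide window $J$, and write $x=x_J$, $\delta=\delta(J)$, $\omega=\omega(J)$ and $\hat g=\hat g_{x,\omega}$. A curved coordinate $r$ is \emph{stiff} for $J$ if $\omega_r(x,\delta)\gg\omega$, and \emph{soft} otherwise. Define
\begin{align*}
V(J)&=\{v\in U(x,\omega):v_r=0\text{ for all stiff }r\},\\
\Psi(y)&=\hat g(y-x)+\frac1\omega\sum_{r\text{ soft}}B_r(x,y).
\end{align*}
Thus $\Psi$ is the part of the potential which is of order $\omega$. For a window $I\subset J$, let $\Delta_I\Psi$ be the change of $\Psi$ along $I$, and let $N_I=N_I(M\omega)$, with $M$ given by Lemma~\ref{lem:count} for $J$.

By~\eqref{eq:power} we can fix $s$, with $1\le s\ll\delta$, such that $\omega_r(y,s)\gg\omega$ for all stiff $r$ and all points $y$ of $J$. By Proposition~\ref{prop:quiet}, $u_I$ is within $O(N_I+1)$ of $U(x_I,\omega)$, and its stiff coordinates are $O(N_I+s)$. The non-stiff coordinates of $g(x_I)-g(x)$ are $O(\omega)$. Therefore Hoffman's bound gives
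\begin{equation}
\label{eq:nearV}
\dist(u_I,V(J))=O(N_I+s)\qquad\text{for every window }I\subset J.
\end{equation}

We must exclude that a great many small positive increments add up to a substantial increase of $\Psi$. Call a $\lambda$-wide window $I$ \emph{generic} if $\omega(I)$ is not a level at $x_I$. We will show that generic windows satisfy
\begin{equation}
\label{eq:generic}
\delta(I)=O\big(\dist(u_I,U(x_I,\omega(I)))\big).
\end{equation}
The next lemma deduces the estimate on $\Psi$ from this property of smaller windows.

\begin{lemma}
\label{lem:energy}
Let $J'\subset J$ be a window. Suppose that~\eqref{eq:generic} holds for every generic $I\subset J'$ with $\omega(I)\ll\omega$ and $V(I)\subset V(J)$. Then $\Delta_{J'}\Psi\le O(N_{J'})+o(\delta)$.
\end{lemma}

\begin{proof}
Write $V=V(J)$. For points $y$ and $y+u$ of $J$,
\begin{equation}
\label{eq:taylor}
\Psi(y+u)-\Psi(y)=\gamma_y(u)+\frac1\omega\sum_{r\text{ soft}}B_r(y,y+u),\qquad
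\gamma_y(u)=\hat g(u)+\sum_{r\text{ soft}}\frac{c_r(y_r)-c_r(x_r)}{\omega}\,u_r.
\end{equation}
The functional $\gamma_y$ has limited norm. On $V$, the difference $\gamma_y-g(y)/\omega$ does not depend on $y$, and its norm $e$ is infinitesimal. Choose infinitesimals $\epsilon_0<\dots<\epsilon_m$ with
\[
\epsilon_0^b\gg e+\lambda/\omega,\qquad\epsilon_0^{1+a}\delta\ge s,\qquad\epsilon_i^a\ll\epsilon_{i+1}^b,
\]
and put $h_i=\epsilon_i\delta$.

Consider a time in $J'$, with position $y$, after which the rest of $J'$ has width at least $h_m$. There are at most $m$ levels at $y$. So for some $i$ we have
\[
F:=U(y,\epsilon_i^a\omega)=U^\circ(y,\epsilon_i^b\omega).
\]
Put $\tau=\epsilon_i^a$, and let $I$ be the shortest window which starts at this time and has width at least $h_i$. By~\eqref{eq:power}, $\epsilon_i^b\omega\ll\omega(I)\ll\tau\omega$, and $\omega_r(y,h_i)\ll\tau\omega$ for every $r$ which is soft for $J$. Thus $I$ is generic and $U(y,\omega(I))=F$. Since $h_i\ge s$, coordinates which are stiff for $J$ are stiff for $I$, and $V(I)\subset V$. Hence~\eqref{eq:generic} applies to $I$.

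Let $E=N_I+s$. By~\eqref{eq:frozen}, \eqref{eq:nearV} and Lemma~\ref{lem:cones}(a),
\[
u_I=\sum_da_dd+f+O(E),
\]
where $a_d\ge0$, $f\in V\cap F$, and the finitely many directions $d\in V\setminus F$ have negative slopes of size $\gg\tau\omega$. Let $A=\sum a_d$. By~\eqref{eq:generic}, $h_i=O(A+E)$. We now estimate the terms of~\eqref{eq:taylor}.
\begin{itemize}
\item There is an unlimited $R\le1/\tau$ such that $\gamma_y(d)\le-R\tau$ for each $d$ in the sum.
\item The curved coordinates of $f$ are $O(A+E)$, so $f$ is within $O(A+E)$ of $V\cap F\cap L$. On this subspace $\gamma_y=\hat g=0$, because $F\cap L\subset U^\circ(x,\omega)$. On $V\cap F$, the norm of $\gamma_y$ is $O(\tau)$. Hence $\gamma_y(f)=O(\tau(A+E))$.
\item The terms $B_r/\omega$ are $O(\tau h_i)=O(\tau(A+E))$.
\end{itemize}
Adding these and using $R\tau\le1$, we obtain
\[
\Delta_I\Psi\le-\tfrac12R\tau(A+E)+O(N_I+s).
\]
Since $R\tau(A+E)\gg\tau h_i\ge s$, it follows that $\Delta_I\Psi\le CN_I$ for a standard $C$.

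So at every such time, one of the $m+1$ candidate windows satisfies this inequality. By uniformity, one standard $C$ serves for all times. Choosing each time the first candidate which satisfies it, we partition $J'$ into such windows and a final window $I$ of width less than $h_m$.

For the final window, $\lambda+\omega(I)\ll\omega$, and $u_I$ is within $O(N_I+s+h_m)$ of $V\cap L$. By~\eqref{eq:frozen} and Lemma~\ref{lem:cones}(a), up to an error of this order, $u_I$ is a non-negative combination of directions in $V\cap L$ of slope at most $o(\omega)$. On these directions $\hat g\le0$. The rest of $\Psi$ changes by $O(h_m)$. Hence $\Delta_I\Psi\le O(N_I)+o(\delta)$, and the lemma follows by summation.
\end{proof}

\begin{lemma}
\label{lem:generic}
Every generic window satisfies~\eqref{eq:generic}.
\end{lemma}

\begin{proof}
Let $J$ be a counterexample with $\dim V(J)$ minimal, and keep the notation above. By Lemma~\ref{lem:count}, $N_J=o(\delta)$. By~\eqref{eq:nearV}, $y-x$ is within $o(\delta)$ of $V(J)$ for every point $y$ of $J$. In particular the stiff coordinates move by $o(\delta)$, so some soft coordinate reaches distance $\delta/2$ from its initial value. Since $J$ is generic, $\hat g=0$. By the doubling condition, the maximum $\Psi^*$ of $\Psi$ on $J$ therefore satisfies $\Psi^*\asymp\delta$.

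Let $J'$ end at a time when $\Psi=\Psi^*$, and start at the last earlier time when $\Psi\le\Psi^*/2$. At each point $y$ of $J'$ we have $\Psi(y)\asymp\delta$, so $|y_r-x_r|\asymp\delta$ for some soft $r$. All directions of $V(J)$ have slope $o(\omega)$ at $x$. By Lemma~\ref{lem:sign}, one of them has a slope at $y$ which is not $o(\omega)$. Consequently $V(I)\ne V(J)$ for every generic $I\subset J'$ with $\omega(I)\ll\omega$. By minimality, the hypothesis of Lemma~\ref{lem:energy} holds. That lemma gives $\Psi^*/2\le o(\delta)$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:own}
If $J$ is $\lambda$-wide, then $u_J$ is admissible at $(x_J,\omega(J))$, and
\begin{equation}
\label{eq:width}
\delta(J)=O\big(\dist(u_J,U^\circ(x_J,\omega(J)))\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $U,U^\circ$ for the subspaces at $(x_J,\omega)$. By parts (a) and (c) of Proposition~\ref{prop:quiet},
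\[
\delta+\dist(u_J,U^\circ)\le qN_J(\omega/q)
\]
for every unlimited $q$, and hence for some standard $q$. Append a counter of price $\omega/q$ for these $N_J(\omega/q)$ steps. They have negative increments because $\lambda\ll\omega$, so all increments remain at most $\lambda$. The new walk has the same $\delta$ and $\omega$. Its subspace at level $\omega$ is $U\times\Rbb$, and its functional is $(v,z)\mapsto\hat g(v)+z/q$.

By Lemma~\ref{lem:generic}, we may apply Lemma~\ref{lem:energy} to the whole new walk. Together with~\eqref{eq:subgradient} and Lemma~\ref{lem:count}, it gives
\[
\hat g(u_J)+q^{-2}\big(\delta+\dist(u_J,U^\circ)\big)\le\hat g(u_J)+q^{-1}N_J(\omega/q)\le O(\dist(u_J,U))+o(\delta).
\]
The term $o(\delta)$ is absorbed on the left, which proves admissibility. Since $\hat g(u_J)$ and $\dist(u_J,U)$ are both $O(\dist(u_J,U^\circ))$, we also obtain~\eqref{eq:width}.
\end{proof}

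\subsection{The remaining levels}

It remains to treat the levels below $\omega(J)$. For this we need to bound the total motion of the curved coordinates on small scales, without losing a factor at each intermediate scale.

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
By Lemma~\ref{lem:criterion}, it suffices to show that $u_J$ is admissible at $(x_J,\alpha)$ for every window $J$ of the walk and every $\alpha\gg\lambda$.

If $J$ is $\alpha$-narrow, this follows from Lemma~\ref{lem:limited} when $\delta(J)$ is limited, from~\eqref{eq:frozen} when $\omega(J)\ll\alpha$, and from Proposition~\ref{prop:own} otherwise.

For an $\alpha$-wide window $I$, put $D_I=\dist(u_I,U(x_I,\alpha))$. Since $U(x_I,\alpha)\subset U^\circ(x_I,\omega(I))$, equation~\eqref{eq:width} gives $\delta(I)=O(D_I)$. Hence $u_I$ is within $O(D_I)$ of
\[
F=L\cap U(x_I,\alpha),
\]
a subspace which does not depend on $I$. If no direction in $L$ has a slope of size $\asymp\alpha$, then $F\subset U^\circ(x_I,\alpha)$, and admissibility follows.

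Up to $\asymp$, at most $m$ values of $\alpha$ are left, and they are the same for all windows. We treat them in decreasing order. Fix one of them. We may assume admissibility at all higher levels, so that
\begin{equation}
\label{eq:above}
u_I\in\Ccal(x_I,\alpha)\qquad\text{for every window }I.
\end{equation}
Let $\diam(I)$ be the diameter of the projection of $I$ on $F^\perp$. Note that $\delta(I)\le\diam(I)$.

\emph{Step 1: $\diam(I)=O(D_I)$ for $\alpha$-wide $I$.} Cut $I$ at any time into two windows. By~\eqref{eq:above} and Lemma~\ref{lem:cones}(a), their displacements are within $O(\delta(I))=O(D_I)$ of non-negative combinations $v',v''$ of directions in $L$ of slope at most $O(\alpha)$. By Lemma~\ref{lem:cones}(b) applied to $v'+v''$, the total weight of the directions outside $F$ is $O(D_I)$. Hence $\dist(v',F)=O(D_I)$, which proves the claim.

\emph{Step 2: the future of each point lies in an acute cone.} By uniformity, there is a standard $C$ such that~\eqref{eq:above} always holds with generators of norm at most $C$ and slope at most $C\alpha$. For a given starting time, apply Lemma~\ref{lem:cones}(b) to this set of generators. With Step 1, it gives a standard functional $\zeta$, vanishing on $F$, such that $\diam(I)=O(-\zeta(u_I))$ for all $\alpha$-wide windows $I$ starting at that time. Thus the following internal statement holds for all unlimited $M$, and hence for a standard $M$: for every time there is $\zeta\in F^\perp$, with $|\zeta|\le1$, such that
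\begin{equation}
\label{eq:acute}
\langle\zeta,u_I\rangle\le-\diam(I)/M\quad\text{for every $(M,\alpha)$-wide window $I$ starting at that time.}
\end{equation}

\emph{Step 3: a partition of small total diameter.} Let $J$ be $\alpha$-wide. From its beginning, repeatedly cut off the shortest $(M,\alpha)$-wide window. This gives windows $I_0,\dots,I_{p-1}$ and a remainder $I_p$, all $\alpha$-narrow. Let $y_j$ be the first point of $I_j$. Let $\Xi$ be a standard finite $\frac1{2M}$-net of the unit ball of $F^\perp$, and define
\[
S_j=\sum_{\xi\in\Xi}\ \max_{j\le l\le p}\langle\xi,y_l\rangle.
\]
Each term is non-increasing in $j$. For $j<p$, choose $\xi\in\Xi$ within $\frac1{2M}$ of the vector $\zeta$ attached to the start of $I_j$. For $l>j$, the window from $y_j$ to $y_l$ is $(M,\alpha)$-wide and contains $I_j$. So~\eqref{eq:acute} gives $\langle\xi,y_l-y_j\rangle\le-\diam(I_j)/(2M)$, and therefore $S_j-S_{j+1}\ge\diam(I_j)/(2M)$. Since $S_0-S_p\le|\Xi|\diam(J)$, Step 1 yields
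\begin{equation}
\label{eq:total}
\sum_{j=0}^p\diam(I_j)=O(\diam(J))=O(D_J).
\end{equation}

\emph{Step 4: admissibility.} Each $I_j$ is $\alpha$-narrow, so its displacement is admissible at $(y_j,\alpha)$ as well as at all higher levels. By Lemma~\ref{lem:criterion}, $u_{I_j}\in\Ccal(y_j,\mu)$ for some $\mu\ll\alpha$, which may depend on $j$. By Lemma~\ref{lem:cones}(a), $u_{I_j}=v+O(\delta(I_j))$, where $v$ is a non-negative combination of directions in $L$ of slope at most $O(\mu)$. These directions have the same slopes at $x_J$. So $v\in\Ccal(x_J,\mu)$, and $v$ is admissible at $(x_J,\alpha)$. Since $F\subset U(x_J,\alpha)$, it follows that
\[
\hat g_{x_J,\alpha}(u_{I_j})+C^{-1}\dist\big(u_{I_j},U^\circ(x_J,\alpha)\big)\le C\diam(I_j)
\]
for a standard $C$. By uniformity, $C$ can be taken independent of $j$. Summing over $j$ and using~\eqref{eq:total} shows that $u_J$ is admissible at $(x_J,\alpha)$.
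\end{proof}

\section{The length of improvement paths}
\label{sec:length}

From now on all numbers are ordinary real numbers. To bound the length of a walk, we apply Theorem~\ref{thm:cone} to a counter of its steps.

\begin{proposition}
\label{prop:length}
For all $m,K,\Lambda$ there is a constant $C$ such that, if $c_1,\dots,c_m$ are $\Lambda$-regular on $\Rbb$, every $K$-walk satisfies
\[
T\le C\big(|x_T-x_0|+\#\{t:\sigma_t\ge0\}\big).
\]
\end{proposition}

\begin{proof}
We begin with two reductions. For each $r$, split $\Zbb$ into at most $\Lambda$ intervals $(b_{i-1},b_i]$, with integer or infinite endpoints, on each of which $c_r$ agrees with a doubling function. Replace coordinate $r$ by the coordinates $\min(\max(x_r,b_{i-1}),b_i)$, equipped with these functions. This preserves the increments and does not increase the length of any displacement. So we may assume that the $c_r$ are doubling. Next, append a counter with a sufficiently negative price for the steps with $\sigma_t\ge0$. So we may assume that all increments are negative.

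Let $C_0$ be the constant of Theorem~\ref{thm:cone} in dimension $m+1$, and let $g=g(x_0)$. Choose $p>0$ smaller than every $|\sigma_t|$, and such that $(C_0+1)p$ is smaller than every non-zero value of $|\langle g,d\rangle|$ with $d\in\Zbb^m$, $|d|\le C_0$. Append a counter of price $p$ for all steps, and apply the theorem with $\lambda=p/(2C_0)$. Then $(x_T-x_0,T)$ is a non-negative combination of integer vectors $(d,z)$ of norm at most $C_0$ with $\langle g,d\rangle+pz\le p/2$. For each of them, either $\langle g,d\rangle<0$, or $\langle g,d\rangle=0$ and $z\le0$.

Linear functionals have only finitely many sign patterns on $\{d\in\Zbb^m:|d|\le C_0\}$. Fix in advance a representative of each pattern whose non-zero values on this set are at least $1$ in absolute value, and let $g^*$ be the representative for $g$. Each of the vectors above satisfies $z\le-C_0\langle g^*,d\rangle$. Hence $T\le C_0|g^*|\,|x_T-x_0|$, and $|g^*|$ is bounded in terms of $m$ and $C_0$.
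\end{proof}

We can now state the two main results. In both, we extend the congestion functions by constants outside $[0,n]$, which makes them $(\Lambda+2)$-regular on $\Rbb$.

\begin{theorem}[Atomic games]
\label{thm:atomic}
For all $m$ and $\Lambda$ there is a constant $C$ such that, in every atomic congestion game with $m$ resources and $\Lambda$-regular congestion functions, a sequence of improving moves from load vector $\phi$ to load vector $\phi'$ has at most
\[
C|\phi'-\phi|\le C\sqrt m\,n
\]
moves. For polynomial congestion functions, $C$ depends only on $m$ and the degree.
\end{theorem}

\begin{proof}
The load vectors form a $1$-walk. Its increment at each move equals the change in the loss of the player who moves, which is negative. Apply Propositions~\ref{prop:length} and~\ref{prop:regular}.
\end{proof}

The order of growth in $n$ is optimal, since balancing two identical parallel links can require $\lfloor n/2\rfloor$ moves. By the lower bounds in~\cite{ackermann}, the constant cannot be polynomial in $m$, even for affine costs.

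\begin{theorem}[Non-atomic games]
\label{thm:nonatomic}
For all $m$ and $\Lambda$ there is a constant $C$ such that, in every non-atomic congestion game with $m$ resources and continuous $\Lambda$-regular congestion functions, every improvement path satisfies, for all $t$,
\[
\int_0^t\sum_{p,q}f_{pq}(s)\,ds\le C|\phi(t)-\phi(0)|\le C\sqrt m\,n.
\]
In particular, the total mass which ever switches is finite, and the mass of each population on each bundle converges.
\end{theorem}

\begin{proof}
Fix $t$ and $\theta,\epsilon>0$. For each pair $(p,q)$, keep two accounts of the mass switched from $p$ to $q$. The first is for the times when $\ell_p-\ell_q\ge\theta$, and the second is for the other times. Build a $1$-walk from the origin by taking the step $\one_q-\one_p$ whenever one of these accounts first reaches a new multiple of $\epsilon$, up to time $t$. If $x$ is the current point of the walk, then $\phi(0)+\epsilon x$ stays within a fixed multiple of $\epsilon$ of the current load vector.

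Give the walk the costs $j\mapsto c_r(\phi_r(0)+\epsilon j)$, whose regularity parameter does not depend on $\epsilon$. Steps produced by a first account occur in the closed set of times when $\ell_p-\ell_q\ge\theta$. By uniform continuity, their increments are negative for small $\epsilon$. Apply Proposition~\ref{prop:length}, multiply by $\epsilon$, and let $\epsilon\to0$. This gives
\[
\int_0^t\sum_{p,q}f_{pq}\le C\Big(|\phi(t)-\phi(0)|+\int_0^t\sum_{p,q}f_{pq}\,\one_{\{0<\ell_p-\ell_q<\theta\}}\Big).
\]
The last integral tends to zero with $\theta$, by dominated convergence.
\end{proof}

\section{Strong convergence of uncoordinated learning}
\label{sec:learning}

Consider the repeated non-atomic game of~\cite{kdb}. On day $\tau$, player $i$ uses a mixed strategy $\pi^{(\tau)}(i)$, the loads are the integrals of these strategies over the players, and the losses $\ell^{(\tau)}_p$ are revealed. All quantities attached to players are assumed measurable in $i$. In this section the $c_r$ are $\Lambda$-regular and Lipschitz, and $H$ is the sum of their Lipschitz constants.

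\subsection{Improving updates}

\begin{definition}[Improving update]
An update from $\pi$ to $\pi'$, given losses $\ell$, is improving with rate $\eta$ if $\pi'$ is obtained from $\pi$ by transferring probabilities $f_{pq}\ge0$ from $p$ to $q$, for pairs with $\ell_q<\ell_p$, such that
\[
\sum_qf_{pq}\le\pi_p\quad\text{for all }p,\qquad\sum_{p,q}\frac{f_{pq}}{\ell_p-\ell_q}\le\eta.
\]
\end{definition}

The Hedge update~\cite{freund}, $\pi'_p\propto\pi_pe^{-\eta\ell_p}$, is improving with rate $\eta$. Indeed, the transfers
\[
f_{pq}=\pi_p\pi'_q-\pi_q\pi'_p=\pi_p\pi'_q\big(1-e^{-\eta(\ell_p-\ell_q)}\big)\le\eta\,\pi_p\pi'_q(\ell_p-\ell_q)
\]
produce a net inflow $\pi'_q-\pi_q$ at each $q$. The discrete replicator update of~\cite{kdb} is improving with rate $\eta$, with $f_{pq}=\eta\pi_p\pi_q(\ell_p-\ell_q)$, when $\eta$ times the range of the losses is at most one. Projected gradient descent has the form $\pi'_p=\max(\pi_p-\eta(\ell_p-\theta),0)$ for some threshold $\theta$. Any transport from the bundles which lose mass to those which gain it has $f_{pq}\le\eta(\ell_p-\ell_q)$, so this update is improving with rate $\eta|\Pcal_i|^2$.

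\subsection{Convergence of individual strategies}

\begin{theorem}
\label{thm:learning}
Suppose that on each day $\tau\ge\tau_0$, every player $i$ makes an improving update with some rate $\eta_\tau(i)$, and that $H\int\eta_\tau(i)\,di<1$. Then, with the constant $C$ of Theorem~\ref{thm:nonatomic},
\[
\int\sum_{\tau\ge\tau_0}\big\|\pi^{(\tau+1)}(i)-\pi^{(\tau)}(i)\big\|_1\,di\le2C\sqrt m\,n.
\]
In particular, the strategy of almost every player converges. Suppose in addition that almost every player has sublinear regret with respect to non-summable weights $\gamma_\tau(i)\ge0$ of her own, that is,
\[
\limsup_{T\to\infty}\ \max_{p\in\Pcal_i}\ \frac{\sum_{\tau\le T}\gamma_\tau(i)\big(\langle\pi^{(\tau)}(i),\ell^{(\tau)}\rangle-\ell_p^{(\tau)}\big)}{\sum_{\tau\le T}\gamma_\tau(i)}\le0.
\]
Then the limit is a Nash equilibrium.
\end{theorem}

\begin{proof}
Fix a day $\tau\ge\tau_0$ and let $\bar\eta=\int\eta_\tau(i)\,di$. Integrate the transfers over the players, and carry them out continuously, one pair $(p,q)$ after another, in increasing order of the gap $\ell^{(\tau)}_p-\ell^{(\tau)}_q$. By the end of a transfer with gap $\theta$, the total mass moved that day is at most $\bar\eta\theta$. So during this transfer the current value of $\ell_p-\ell_q$ is at least $\theta(1-H\bar\eta)>0$. Concatenating the days gives an improvement path, and Theorem~\ref{thm:nonatomic} bounds its total switched mass. This proves the inequality.

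It follows that $\pi^{(\tau)}(i)$ has a limit $\pi^*(i)$ for almost every $i$. The losses converge to the losses $\ell^*$ of the limiting profile. Averages with non-summable weights preserve limits, so the regret condition gives $\langle\pi^*(i),\ell^*\rangle\le\min_{p\in\Pcal_i}\ell^*_p$. Thus almost every player uses only bundles of minimal loss.
\end{proof}

\begin{corollary}
Suppose that every player runs Hedge from a fully supported strategy, with her own learning rates $\eta_\tau(i)\ge0$. If $\sum_\tau\eta_\tau(i)=\infty$ for almost every $i$, and $H\int\eta_\tau(i)\,di<1$ for all large $\tau$, then almost every player's strategy converges, and the limit is a Nash equilibrium.
\end{corollary}

\begin{proof}
Convergence follows from Theorem~\ref{thm:learning}. If $p,q\in\Pcal_i$ and $\ell^*_p>\ell^*_q$, then
\[
\frac{\pi_p^{(T)}(i)}{\pi_q^{(T)}(i)}=\frac{\pi_p^{(0)}(i)}{\pi_q^{(0)}(i)}\exp\Big(-\sum_{\tau<T}\eta_\tau(i)\big(\ell_p^{(\tau)}-\ell_q^{(\tau)}\big)\Big)\longrightarrow0.\qedhere
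\]
\end{proof}

For regular congestion functions, this answers the question of~\cite{kdb}. The rates need not be monotone, vanishing, or comparable between players, and they may depend on the history of play.

\section{Conclusion}

We proved that improvement paths in a congestion game with regular costs have length at most proportional to the size of the population, with a constant which does not depend on the scales of the costs. The same estimate gives a linear bound for all better-response sequences in atomic games, a finite improvement property for non-atomic games, and convergence of individual strategies under uncoordinated learning.

The result has two limitations. The proof uses compactness and gives no explicit value for the constant, so its growth in $m$ remains to be determined. The proof also uses regularity in an essential way, through~\eqref{eq:power}, and so does not cover all the Lipschitz functions allowed in~\cite{kdb}. We do not know whether the bound holds for arbitrary non-decreasing congestion functions, with a constant depending on $m$ alone.

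\end{document}
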